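# Waiting times for information and convergence of moments in marked intensity ratio models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muni Toke & Yoshida (2020b) proved that the quasi-maximum likelihood and quasi-Bayesian estimators of the marked ratio model are asymptotically normal, with convergence of all moments. They assumed exponential moments and mixing faster than any power. We replace mixing by a necessary and sufficient condition. Let $\tau$ be the time needed to collect one unit of information in every direction of the parameter space. For a stationary model whose covariates have a second moment, weighted by the intensity, the moments of order $p$ converge as soon as $E[\tau^\kappa]<\infty$ for some $\kappa>p/2$. Ergodicity is not required. When the covariates have polynomial moments of all orders, the exponent $p/2$ is exact, and all moments converge if and only if $\tau$ has all moments. We also show that $\alpha(h)=o(h^{-p/2})$ is the optimal mixing condition for order $p$. Finally, all moments converge for nondegenerate models driven by any stationary Gaussian process with a spectral density, however long its memory.

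## 1 Introduction

Orders reach a limit order book at a rate that fluctuates on every time scale. The ratio model of Muni Toke & Yoshida (2020a) absorbs these fluctuations into an unspecified baseline intensity and estimates only the relative effects of covariates. Muni Toke & Yoshida (2020b) add a second step for marks, such as the aggressiveness of an order. Their Theorem 3.1 gives asymptotic normality and convergence of all moments for the quasi-likelihood estimators. It requires a stationary baseline with all moments, covariates with all exponential moments, and a mixing coefficient that decreases faster than any power.

These conditions restrict the baseline, which the model is meant to leave free. They force autocovariances to decrease faster than any power, whereas trading volumes (Lobato & Velasco, 2000) and order signs (Lillo & Farmer, 2004) have long memory. The conditions come from the method. Quasi-likelihood analysis (Yoshida, 2011, 2021; Clinet & Yoshida, 2017) uses laws of large numbers with a polynomial rate in $L^p$, and recent work on the marked ratio model still assumes mixing (Gyotoku et al., 2025).

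Some alternatives are available. Yoshida (2018) allows a slowly mixing component, and obtains convergence in probability of conditional moments given that component. Concavity gives convergence in law under weak conditions (Andersen & Gill, 1982; Hjort & Pollard, 1993), but does not by itself give moments. Moments in the Cox model are studied by Negri & Nishiyama (2012) and Durot & Musta (2019). For time series, Findley & Wei (2002) and Chan & Ing (2011) bound negative moments of the information matrix. All these works give sufficient conditions. We know of no earlier necessary and sufficient condition for the ratio model.

Here we show that a single waiting time governs the convergence of moments, so that no rate in the law of large numbers is needed. The proof combines several known tools:

- Hellinger bounds for likelihood ratios (Ibragimov & Has'minskii, 1981; Jacod & Shiryaev, 2003);
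- the comparison of logistic Hessians (Bach, 2010);
- one-sided block estimates of a smallest eigenvalue, in the spirit of Findley & Wei (2002) and Simchowitz et al. (2018);
- the log-determinant argument of Lai & Wei (1982), which we use for necessity.

Section 2 recalls the model. Section 3 states the characterization and a large deviation inequality. Section 4 treats slow mixing and long memory. The proofs are in Appendices A and B.

## 2 The two-step ratio model

Let $\mathbb I=\{0,\dots,\bar i\}$ be the set of event types and $\mathbb K_i=\{0,\dots,\bar k_i\}$ the set of marks of type $i$. We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. It carries counting processes $N^{i,k}$, started at zero and without common jumps, and we put $N^i=\sum_kN^{i,k}$. The baseline $\lambda_0\ge0$ and the covariate vectors $\mathbb X$ and $\mathbb Y^i$ are predictable. Write
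$$W=(\lambda_0,\mathbb X,(\mathbb Y^i)_{i\in\mathbb I}).$$
This process may depend on past events. Define
$$r^i(t,\theta)=\frac{e^{\theta^i\cdot\mathbb X(t)}}{\sum_{i'\in\mathbb I}e^{\theta^{i'}\cdot\mathbb X(t)}},\qquad q_i^k(t,\rho^i)=\frac{e^{\rho^{i,k}\cdot\mathbb Y^i(t)}}{\sum_{k'\in\mathbb K_i}e^{\rho^{i,k'}\cdot\mathbb Y^i(t)}},$$
with $\theta^0=0$ and $\rho^{i,0}=0$. The intensity of $N^{i,k}$, assumed a.s. locally integrable, is
$$\lambda^{i,k}(t)=\lambda^i(t)\,q_i^k(t,\rho^{*i}),\qquad \lambda^i(t)=\lambda_0(t)e^{\vartheta^{*i}\cdot\mathbb X(t)}.$$
Put $\theta^{*i}=\vartheta^{*i}-\vartheta^{*0}$. The true value $\psi^*$ of $\psi=(\theta,\rho)$ lies in $\Psi=\Theta\times\prod_i\mathcal R_i\subset\mathbb R^d$, a product of bounded open convex sets.

Both steps are multinomial logistic regressions. We treat them together as blocks $b\in\mathbb B=\{\bullet\}\cup\mathbb I$, with the following notation.

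| | $b=\bullet$ | $b=i\in\mathbb I$ |
|---|---|---|
| events $N^b$ and their intensity $\lambda^b$ | $\sum_iN^i$ and $\sum_i\lambda^i$ | $N^i$ and $\lambda^i$ |
| events with label $l$, $N^{b,l}$ | $N^l$, $l\in\mathbb I$ | $N^{i,l}$, $l\in\mathbb K_i$ |
| covariate $z^b$ | $\mathbb X$ | $\mathbb Y^i$ |
| label probability $\pi^b_l(t,\psi)$ | $r^l(t,\theta)$ | $q_i^l(t,\rho^i)$ |

We omit the argument $\psi$ when $\psi=\psi^*$. Thus $N^{b,l}$ has intensity $\lambda^b\pi_l^b$. The $d\times d$ matrix
$$V^b(t,\psi)=-\partial_\psi^2\log\pi_l^b(t,\psi)$$
is nonnegative, does not depend on $l$, and vanishes outside block $b$. We write $V[v^{\otimes2}]=v^\top Vv$, and order symmetric matrices as quadratic forms.

## 3 Quasi-likelihood estimation without mixing

### 3.1 The two estimators

The quasi-log-likelihood is the concave function
$$\mathbb H_T(\psi)=\sum_{i,k}\int_0^T\log\big(r^i(t,\theta)q_i^k(t,\rho^i)\big)dN^{i,k}_t=\sum_{b,l}\int_0^T\log\pi_l^b(t,\psi)\,dN^{b,l}_t .$$
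A quasi-maximum likelihood estimator (QMLE) $\hat\psi^M_T$ is any measurable maximizer of $\mathbb H_T$ on $\overline\Psi$. A *prior* is a continuous probability density $\varpi$ on $\Psi$, bounded away from zero and infinity. Its quasi-Bayesian estimator (QBE) is
$$\hat\psi_T^B=\frac{\int_\Psi\psi\, e^{\mathbb H_T(\psi)}\varpi(\psi)d\psi}{\int_\Psi e^{\mathbb H_T(\psi)}\varpi(\psi)d\psi}.$$
These are the estimators of Muni Toke & Yoshida (2020b). Let $\hat u_T^{\mathsf A}=T^{1/2}(\hat\psi_T^{\mathsf A}-\psi^*)$ for $\mathsf A\in\{M,B\}$.

### 3.2 Quasi-likelihood analysis through a waiting time

Define the information rate $\gamma$, and a version $g$ to which each event contributes a bounded amount:
$$\gamma(t)=\sum_b\lambda^b(t)V^b(t),\qquad g(t)=\sum_b\frac{\lambda^b(t)V^b(t)}{1+|z^b(t)|^2}.$$
The *waiting time for information* is
$$\tau=\inf\{t\ge0:\ G_t\ge I_d\},\qquad G_t=\int_0^tg(s)\,ds .$$
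We use two conditions.

**[S1]** $W$ is stationary, and $E[\lambda^b(0)|z^b(0)|^2]<\infty$ for every $b\in\mathbb B$.

By Birkhoff's theorem, $\Gamma=\lim_{T\to\infty}T^{-1}\int_0^T\gamma(t)dt$ then exists a.s. It may be random. If $W$ is ergodic, it equals $E[\gamma(0)]$, which is the matrix $\Gamma$ of Muni Toke & Yoshida (2020b).

**[S2]** $\Gamma$ is a.s. positive definite.

Under [S1], Condition [S2] is equivalent to $\tau<\infty$ a.s. (Lemma A.3). Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$, independent of $\mathcal F$. For $p>0$, we consider the following property.

**[C$_p$]** For every QMLE, for the QBE of every prior, and for every continuous $f$ with $\sup_u|f(u)|/(1+|u|^p)<\infty$, the variable $f(\Gamma^{-1/2}\zeta)$ is integrable and
$$E[f(\hat u_T^{\mathsf A})]\to E[f(\Gamma^{-1/2}\zeta)]\qquad(T\to\infty).$$

Theorem 3.1 of Muni Toke & Yoshida (2020b) gives [C$_p$] for all $p$ under three conditions, in which $L^{\infty-}=\bigcap_{p>1}L^p$:

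- [M1] $W$ is stationary, and $\lambda_0(0)$, $e^{|\mathbb X(0)|}$ and $e^{|\mathbb Y^i(0)|}$ belong to $L^{\infty-}$.
- [M2] The strong mixing coefficient of $W$ satisfies $\alpha(h)=o(h^{-L})$ for every $L$.
- [M3] The expected information is uniformly nondegenerate on $\Psi$. In particular, $E[\gamma(0)]>0$.

**Theorem 3.1.** *Assume [S1] and [S2], and let $p>0$.*

*(a) For every QMLE and every QBE, $\hat u_T^{\mathsf A}\to\Gamma^{-1/2}\zeta$ $\mathcal F$-stably.*

*(b) If $E[(\tau\log(e+\tau))^{p/2}]<\infty$, then [C$_p$] holds.*

*(c) Suppose that $E[\lambda^b(0)|z^b(0)|^n]<\infty$ for all $b$ and all $n\ge2$. If $\limsup_TE|\hat u_T^B|^p<\infty$ for every prior, then $E[\tau^\kappa]<\infty$ for all $0<\kappa<p/2$.*

*(d) Suppose that the path of $W$ is $\mathcal F_0$-measurable and that $E[\lambda^b(0)e^{n|z^b(0)|}]<\infty$ for all $b$ and $n$. If $\limsup_TE|\hat u_T^M|^p<\infty$ for every QMLE, then $E[\tau^\kappa]<\infty$ for all $0<\kappa<p/2$.*

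Part (a) is of the kind that the concavity arguments cited above provide. The main contribution is (b)–(d). Parts (b) and (c) give the following characterization.

**Corollary 3.1.** *Assume [S1], [S2] and the moment hypothesis of (c). Then, with $\sup\emptyset=0$,*
$$\sup\{p>0:\ [\mathrm C_p]\text{ holds}\}=2\sup\{\kappa>0:\ E[\tau^\kappa]<\infty\}.$$
*In particular, for ergodic $W$ satisfying [M1] and [M3], the conclusion of Theorem 3.1 of Muni Toke & Yoshida (2020b) holds if and only if $\tau\in L^{\infty-}$.*

Sufficiency rests on an inequality that does not require stationarity.

**Theorem 3.2.** *Suppose that $M_2:=\sup_t\sum_bE[\lambda^b(t)|z^b(t)|^2]<\infty$. There are constants $c,C>0$, depending only on $M_2$, the dimensions, $\Psi$, $\psi^*$ and the prior, such that*
$$P[|\hat u_T^{\mathsf A}|\ge r]\le Cm\,e^{-cr^2/m}+P[\lambda_{\min}(G_T)<T/m]\tag{3.1}$$
*for all $T\ge1$, $m\ge1$, $r>0$ and $\mathsf A\in\{M,B\}$.*

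**Remark 1.** At $\psi^*=0$, the trace of $V^b$ is a positive constant times $|z^b|^2$. There, the moment condition in [S1] says exactly that $E[\gamma(0)]$ is finite. The same moment condition serves for every $p$ in (b).

**Remark 2.** Theorem 3.1 does not always decide [C$_p$] when $p$ equals the supremum in Corollary 3.1. Parts (a)–(c) allow arbitrary feedback from the events to $W$. Necessity for the QMLE alone, in (d), is proved only for doubly stochastic models.

**Example 1.** Let $\mathbb X=\mathbb Y^i=1$, and let $\lambda_0$ be stationary, ergodic, integrable and not identically zero. Then $\tau$ is the first time at which $\int_0^t\lambda_0(s)ds$ reaches a fixed level. The critical order in Corollary 3.1 is thus determined by the lengths of the quiet periods of the market, whatever the size of its bursts of activity.

## 4 Slow mixing, long memory and dependent baselines

Throughout this section we assume [S1] and $E[\gamma(0)]>0$.

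### 4.1 The optimal mixing rate

**Proposition 4.1.** *Let $p>0$.*

*(i) If $\alpha(h)=o(h^{-p/2})$, then [C$_p$] holds with $\Gamma=E[\gamma(0)]$.*

*(ii) There is a model with $\lambda_0\in\{0,1\}$, constant covariates and $\alpha(h)=O(h^{-p/2})$ that satisfies [M1] and [M3] but not [C$_p$]. In this model, any given QMLE or QBE computed from $(N,\mathbb X,\mathbb Y)$ satisfies $E|\hat u_T^{\mathsf A}|^p\to E|\Gamma^{-1/2}\zeta|^p$ for at most one value of $\psi^*$.*

Part (i), applied for all $p$, contains the theorem of Muni Toke & Yoshida (2020b) and reduces its moment assumptions to [S1]. For convergence of the mean squared error, $\alpha(h)=o(1/h)$ suffices.

### 4.2 Long memory

Call a process *Gaussian-driven* if it equals $F(\xi(t))$, where $F$ is a Borel function and $\xi$ is a measurable, centered, stationary Gaussian vector process with a spectral density. No rate of decay of correlations is imposed, and $\xi$ need not be strongly mixing.

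**Proposition 4.2.** *If $W$ is Gaussian-driven, then $\tau\in L^{\infty-}$, and [C$_p$] holds for every $p$ with $\Gamma=E[\gamma(0)]$.*

### 4.3 Baselines with arbitrary dependence

**Proposition 4.3.** *Suppose that the covariate process $(\mathbb X,(\mathbb Y^i)_i)$ alone satisfies [M2] or is Gaussian-driven, and that $1/\lambda_0(0)\in L^{\infty-}$. Then [S2] holds, $\tau\in L^{\infty-}$, and [C$_p$] holds for every $p$.*

Apart from joint stationarity, nothing is assumed here about the memory of $\lambda_0$ or its dependence on the covariates.

**Example 2.** In Example 1 of Muni Toke & Yoshida (2020b), the covariates are two-state Markov chains and the baseline is a Hawkes intensity with an exponential kernel. Proposition 4.3 allows any jointly stationary, integrable baseline bounded below by a positive constant. This includes stationary Hawkes intensities with power-law kernels.

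## Appendix A. Proofs of Theorems 3.1 and 3.2

Let $D$ be the diameter of $\Psi$. Fix $\delta_0\in(0,1]$ such that $\Psi$ contains the closed ball of center $\psi^*$ and radius $\delta_0$. We always take $T\ge1$. Positive constants $c,C$ may change from line to line, and $\tilde N$ denotes a compensated counting process.

### A.1 Score functions and Hessians

Let $\sigma_l^b(t)=\partial_\psi\log\pi_l^b(t,\psi^*)$. Direct differentiation gives
$$|\sigma^b_l|\le2|z^b|,\qquad\sum_l\pi_l^b\sigma_l^b=0,\qquad\sum_l\pi_l^b(\sigma_l^b)^{\otimes2}=V^b,\qquad \operatorname{tr}V^b(t,\psi)\le|z^b(t)|^2.\tag{A.1}$$
If $M_2<\infty$, the score
$$S_T=\partial_\psi\mathbb H_T(\psi^*)=\sum_{b,l}\int_0^T\sigma_l^b\,d\tilde N^{b,l}$$
is therefore a square integrable martingale, and $\Delta_T=T^{-1/2}S_T$ satisfies $E|\Delta_T|^2\le M_2$. The observed information is
$$J_T=-\partial^2_\psi\mathbb H_T(\psi^*)=\sum_b\int_0^TV^b\,dN^b.$$

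For $v\in\mathbb R^d$, let $v_l^b$ be its component for block $b$ and label $l$, with $v^b_0=0$. Then $V^b(t,\psi)[v^{\otimes2}]$ is the variance of $l\mapsto v_l^b\cdot z^b(t)$ under $\pi^b(t,\psi)$. Put
$$\beta_l^b=\log\frac{\pi_l^b(t,\psi^*+v)}{\pi_l^b(t)}=v_l^b\cdot z^b-\log\sum_j\pi_j^be^{v_j^b\cdot z^b}.$$
The last logarithm lies between the smallest and the largest of the numbers $v_j^b\cdot z^b$, and does not depend on $l$. Hence
$$|\beta_l^b|\le2|v||z^b|,\qquad\sum_l\pi_l^b(\beta_l^b)^2\ge V^b[v^{\otimes2}].\tag{A.2}$$
A variance is a minimum of mean squared deviations, so the first inequality implies
$$e^{-2|v||z^b|}V^b(t)\le V^b(t,\psi^*+v)\le e^{2|v||z^b|}V^b(t).\tag{A.3}$$

We also use the following standard bound. For predictable $\varphi_l$ such that the time integral converges absolutely,
$$E\exp\Big(\sum_l\int_0^T\varphi_l\,dN^{b,l}-\int_0^T\lambda^b\sum_l\pi^b_l(e^{\varphi_l}-1)\,dt\Big)\le1.\tag{A.4}$$
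Indeed, this exponential is a nonnegative local martingale started at one.

### A.2 Proof of Theorem 3.2

On $\mathbb U_T=\{u:\psi^*+T^{-1/2}u\in\overline\Psi\}$, define
$$\mathbb Z_T(u)=\exp\big(\mathbb H_T(\psi^*+T^{-1/2}u)-\mathbb H_T(\psi^*)\big).$$
The set $K_T=\{u\in\mathbb U_T:\mathbb Z_T(u)\ge e^{-2}\}$ is compact and convex. Let $R_T=\max_{u\in K_T}|u|$ and
$$Q_T=1+|\Delta_T|^2+T^{-1}\sum_b\int_0^T|z^b|^2dN^b.$$
Then $E[Q_T]\le1+2M_2$. Taylor's formula and (A.1) give $\log\mathbb Z_T(u)\ge-Q_T^{1/2}|u|-Q_T|u|^2/2$, so that
$$\{u:|u|\le\delta_0Q_T^{-1/2}\}\subset K_T.\tag{A.5}$$
Let $\Pi_T$ be the probability measure on $\mathbb U_T$ with density proportional to $\mathbb Z_T(u)\varpi(\psi^*+T^{-1/2}u)$. Its mean is $\hat u_T^B$.

**Lemma A.1.** *We have $|\hat u_T^M|\le R_T$, and $\int|u|^n\Pi_T(du)\le CR_T^n$ for $n=1,2$. In particular, $|\hat u_T^B|\le CR_T$.*

*Proof.* The first claim holds because $\mathbb Z_T(\hat u_T^M)\ge1$.

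For the second, extend $\mathbb Z_T$ by zero outside $\mathbb U_T$. Fix a unit vector $\mathbf e$, and let $s_0=\max\{s:s\mathbf e\in K_T\}\in(0,R_T]$. For $0\le s\le s_0$ we have $\mathbb Z_T(s\mathbf e)\ge e^{-2}$. If $s>s_0$ and $s\mathbf e\in\mathbb U_T$, then $\log\mathbb Z_T(s_0\mathbf e)=-2$, and concavity gives $\mathbb Z_T(s\mathbf e)\le e^{-2s/s_0}$. Thus
$$\int_{s_0}^\infty s^{d-1+n}\mathbb Z_T(s\mathbf e)ds\le Cs_0^{d+n}\le CR_T^n\int_0^{s_0}s^{d-1}\mathbb Z_T(s\mathbf e)ds .$$
The integral over $[0,s_0]$ obeys the same final bound. Integrate over $\mathbf e$ and use the bounds on $\varpi$. ∎

**Lemma A.2.** *Let $a=1/(2|\mathbb B|)$ and $\Omega_m=\{\lambda_{\min}(G_T)\ge T/m\}$. Then*
$$E[\mathbb Z_T(u)^a1_{\Omega_m}]\le e^{-c|u|^2/m}\qquad(u\in\mathbb U_T).$$

*Proof.* Put $v=T^{-1/2}u$, so that $|v|\le D$, and define
$$\ell^b=\sum_l\int_0^T\beta^b_l\,dN^{b,l},\qquad h^b=\frac12\int_0^T\lambda^b\sum_l\pi_l^b\big(e^{\beta_l^b/2}-1\big)^2dt .$$
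Since $\sum_l\pi_l^be^{\beta_l^b}=1$, inequality (A.4) with $\varphi_l=\beta^b_l/2$ reads $E\exp(\ell^b/2+h^b)\le1$. Also $\log\mathbb Z_T(u)=\sum_b\ell^b$. Hölder's inequality then gives
$$E\Big[\mathbb Z_T(u)^a\exp\Big(2a\sum_bh^b\Big)\Big]\le1 .$$
By (A.2) and the inequality $|e^y-1|\ge|y|/(1+|y|)$,
$$\sum_bh^b\ge\frac18\sum_b\int_0^T\frac{\lambda^bV^b[v^{\otimes2}]}{(1+D|z^b|)^2}dt\ge\frac{G_T[v^{\otimes2}]}{8(1+D^2)} .$$
On $\Omega_m$ we have $G_T[v^{\otimes2}]\ge|u|^2/m$, which proves the lemma. ∎

Suppose now that $R_T\ge r\ge2$ and $Q_T\le y$, so that $y\ge1$. Then $K_T$ contains a point $u$ with $|u|=r$. By (A.5) and convexity, it contains the ball of center $u/2$ and radius $\delta_0y^{-1/2}/2$. This ball lies in $\{|w|\ge r/4\}$, and hence
$$\int_{\mathbb U_T\cap\{|w|\ge r/4\}}\mathbb Z_T(w)^adw\ge cy^{-d/2}.$$
Markov's inequality and Lemma A.2 give, for every $y>0$ and some constant $c_1>0$,
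$$P[\{R_T\ge r\}\cap\Omega_m]\le\frac Cy+Cy^{d/2}\int_{|w|\ge r/4}e^{-c|w|^2/m}dw\le\frac Cy+C(ym)^{d/2}e^{-c_1r^2/m}.$$
Choosing $y=m^{-1}\exp(c_1r^2/(dm))$, we obtain
$$P[R_T\ge r]\le Cm\,e^{-cr^2/m}+P[\lambda_{\min}(G_T)<T/m].\tag{A.6}$$
For $r<2$ this holds after enlarging $C$. Lemma A.1 now gives (3.1). ∎

### A.3 The waiting time and the growth of information

From here on we assume [S1]. The next lemma takes the place of mixing.

**Lemma A.3.** *For $0<s\le T$,*
$$P[\lambda_{\min}(G_T)<T/(4s)]\le2P[\tau>s].$$
*Moreover, [S2] holds if and only if $\tau<\infty$ a.s.*

*Proof.* Let $n=\lfloor T/s\rfloor\ge T/(2s)$. Call $j\in\{1,\dots,n\}$ bad if $\lambda_{\min}(G_{js}-G_{(j-1)s})<1$. By stationarity, each index is bad with probability $P[\tau>s]$. By Markov's inequality, at least $n/2$ indices are bad with probability at most $2P[\tau>s]$. Otherwise $G_T\ge(n/2)I_d$, because all increments of $G$ are nonnegative. This proves the inequality.

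Since $\gamma\ge g$, letting $T\to\infty$ gives $P[\lambda_{\min}(\Gamma)<1/(4s)]\le2P[\tau>s]$. Hence $\tau<\infty$ a.s. implies [S2].

Conversely, put $\gamma_K=\sum_b\lambda^bV^b1_{\{|z^b|>K\}}$ and $\eta_K=\lim_TT^{-1}\int_0^T\operatorname{tr}\gamma_K\,dt$. Then $E[\eta_K]\to0$ as $K\to\infty$, and $g\ge(\gamma-\gamma_K)/(1+K^2)$. So $\tau<\infty$ on $\{\eta_K<\lambda_{\min}(\Gamma)\}$. Under [S2], the probability of this event tends to one. ∎

Taking $m=4s$ in (A.6), we get
$$P[R_T\ge r]\le Cs\,e^{-cr^2/s}+2P[\tau>s]\qquad(1\le s\le T).\tag{A.7}$$
In particular, $R_T=O_P(1)$ under [S2].

### A.4 A central limit theorem and the proof of (a)

We first record a law of large numbers. If $\varphi(t)$ is a Borel function of $W(t)$ and $E[\lambda^{i,k}(0)|\varphi(0)|]<\infty$, then
$$T^{-1}\int_0^T\varphi\,d\tilde N^{i,k}\to0\quad\text{in }L^1.\tag{A.8}$$
Indeed, the part with $|\varphi|\le K$ has second moment at most $KT^{-1}E[\lambda^{i,k}(0)|\varphi(0)|]$. The remaining part has $L^1$ norm at most $2E[\lambda^{i,k}(0)|\varphi(0)|1_{\{|\varphi(0)|>K\}}]$, which is small for large $K$.

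At a jump of $N^{i,k}$, the score jumps by $\sigma_{ik}:=\sigma_i^\bullet+\sigma_k^i$. By (A.1), the cross terms cancel in
$$\sum_{i,k}\lambda^{i,k}\sigma_{ik}^{\otimes2}=\gamma .$$
Hence (A.8) gives $T^{-1}[S]_T\to\Gamma$ in probability. In the same way, $T^{-1}J_T\to\Gamma$. For $\varepsilon>0$, we also have
$$T^{-1}E\sup_{t\le T}|S_t-S_{t-}|^2\le\varepsilon^2+\sum_{i,k}E\big[\lambda^{i,k}(0)|\sigma_{ik}(0)|^21_{\{|\sigma_{ik}(0)|>\varepsilon\sqrt T\}}\big]\to\varepsilon^2.$$

We apply Theorem 2.2 of Crimaldi & Pratelli (2005) in the following form. If a càdlàg martingale $S$ satisfies $T^{-1/2}E\sup_{t\le T}|S_t-S_{t-}|\to0$, and $T^{-1}[S]_T$ converges in probability to a random matrix $\Gamma$, then $T^{-1/2}S_T\to\Gamma^{1/2}\zeta$ $\mathcal F$-stably. It therefore suffices to prove
$$\hat u_T^{\mathsf A}-\Gamma^{-1}\Delta_T\to0\quad\text{in probability}.\tag{A.9}$$

Fix $R>0$. By (A.1), (A.3) and dominated convergence,
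$$E\sup_{|v|\le R/\sqrt T}T^{-1}\big\|\partial_\psi^2\mathbb H_T(\psi^*+v)+J_T\big\|\le\sum_bE\Big[\lambda^b(0)|z^b(0)|^2\min\big\{1,e^{2R|z^b(0)|/\sqrt T}-1\big\}\Big]\to0 .$$
Consequently
$$\epsilon_T(R):=\sup_{|u|\le R}\Big|\log\mathbb Z_T(u)-\Delta_T\cdot u+\tfrac12\Gamma[u^{\otimes2}]\Big|\to0\quad\text{in probability}.$$

Both $\hat u_T^M$ and $\Gamma^{-1}\Delta_T$ are $O_P(1)$. When both have norm at most $R$, comparing the values of $\mathbb Z_T$ at these two points gives
$$\Gamma\big[(\hat u_T^M-\Gamma^{-1}\Delta_T)^{\otimes2}\big]\le4\epsilon_T(R).$$
This proves (A.9) for the QMLE.

For the QBE, condition both $\Pi_T$ and the Gaussian law $N(\Gamma^{-1}\Delta_T,\Gamma^{-1})$ on $\{|u|\le R\}$. Since $\epsilon_T(R)\to0$ and $\varpi$ is continuous and positive, the ratio of the conditional densities tends uniformly to one in probability. So the conditional means differ by $o_P(1)$. For any law $\nu$, this conditioning moves the mean by at most $2R^{-1}\int|u|^2\nu(du)$. Both second moments are $O_P(1)$, that of $\Pi_T$ by Lemma A.1. Letting $R\to\infty$ proves (A.9), and hence (a). ∎

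### A.5 Proof of (b)

In (A.7), take $s=r^2/(A\log r)$ with $A=(p+3)/c$. There is an $r_0$, independent of $T$, such that $r\ge r_0$ implies $s\ge r\ge1$ and $A\log r\ge\max\{1,D^2\}$. For such $r$, we have $s\le T$ whenever $r\le D\sqrt T$. If $r>D\sqrt T$, the event $\{R_T\ge r\}$ is empty.

Furthermore, $\tau>s$ implies $\tau\log(e+\tau)\ge s\log r=r^2/A$. Thus
$$\sup_{T\ge1}P[R_T\ge r]\le Cr^{-p-1}+2P[A\tau\log(e+\tau)\ge r^2]\qquad(r\ge r_0).$$
By hypothesis, the right-hand side is integrable against $r^{p-1}dr$ on $[r_0,\infty)$. Hence $(R_T^p)_{T\ge1}$ is uniformly integrable. Lemma A.1 and part (a) give [C$_p$]. ∎

### A.6 Proofs of (c) and (d)

We first show that a long waiting time forces the observed information to be small in some direction. This direction depends on the whole path up to $T$, so we need an estimate that is uniform over directions. Put
$$\hat G_T=\sum_b\int_0^T\frac{V^b}{1+|z^b|^2}\,dN^b .$$

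**Lemma A.4.** *For $x>0$, we have $P[\tau>T,\ \lambda_{\min}(\hat G_T)>x]\le CTe^{-cx}$.*

*Proof.* Let $A_t=I_d+G_t$, and define
$$\varphi^b(t)=\frac{\operatorname{tr}(A_t^{-1}V^b(t))}{1+|z^b(t)|^2}\in[0,1],\qquad\Phi^b=\int_0^T\varphi^b\,dN^b.$$
The processes $\varphi^b$ are predictable, and
$$\sum_b\int_0^T\varphi^b\lambda^bdt=\int_0^T\operatorname{tr}(A_t^{-1}g(t))\,dt=\log\det A_T .$$
Since $e^y-1\le2y$ on $[0,1]$, inequality (A.4) gives $E\exp(\Phi^b-2\log\det A_T)\le1$. Also $E[(\det A_T)^{1/d}]\le d^{-1}E[\operatorname{tr}A_T]\le CT$. Therefore
$$P[\Phi^b>3x]\le e^{-x}+P[\log\det A_T>x]\le e^{-x}+CTe^{-x/d}.$$
Since $A_T^{-1}\le A_t^{-1}$ for $t\le T$, we have $\operatorname{tr}(A_T^{-1}\hat G_T)\le\sum_b\Phi^b$. It follows that $\hat G_T\le(\sum_b\Phi^b)A_T$. On $\{\tau>T\}$ we have $\lambda_{\min}(A_T)<2$, and so $\lambda_{\min}(\hat G_T)\le2\sum_b\Phi^b$. ∎

Fix $\varepsilon>0$. Let $\bar z_T$ be the largest value of $|z^b(t)|$ over all $b$ and all jump times $t\le T$ of $N^b$, with $\bar z_T=0$ if there is no jump. Then $J_T\le(1+\bar z_T^2)\hat G_T$, and
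$$P[\bar z_T>x]\le T\sum_bE[\lambda^b(0)1_{\{|z^b(0)|>x\}}].\tag{A.10}$$
Define
$$\mathcal E_T=\{\bar z_T\le T^\varepsilon,\ \lambda_{\min}(J_T)\le T^{3\varepsilon}\}.$$
Under the moment hypothesis of (c) or (d), inequality (A.10) and Lemma A.4 with $x=T^\varepsilon/2$ give
$$P[\tau>T]\le P[\mathcal E_T]+O(T^{-L})\quad\text{for every }L.\tag{A.11}$$
Below, $T$ exceeds a sufficiently large deterministic constant.

*Proof of (c).* Put $\delta=T^{-2\varepsilon}$ and $H(v)=\mathbb H_T(\psi^*+v)$. On $\mathcal E_T$, choose a unit vector $\mathbf e$ with $J_T[\mathbf e^{\otimes2}]\le T^{3\varepsilon}$. By (A.3), $-\partial^2H(v)[\mathbf e^{\otimes2}]\le2T^{3\varepsilon}$ for $|v|\le4\delta$. For $|v|\le\delta$, it follows that
$$H(v+3\delta\mathbf e)+H(v-3\delta\mathbf e)\ge2H(v)-18T^{-\varepsilon}\ge2H(v)-1.$$
The inequality of arithmetic and geometric means then gives
$$e^{H(v+3\delta\mathbf e)}+e^{H(v-3\delta\mathbf e)}\ge e^{H(v)}.$$
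Integrate over $|v|\le\delta$. The two translated balls are disjoint and lie in $\{2\delta\le|v|\le4\delta\}\subset\Psi-\psi^*$. Hence the quasi-posterior for the uniform prior $\varpi_0$ gives mass at least $1/2$ to $\{|v|>\delta\}$. Writing $\langle\cdot\rangle$ for its expectation, we obtain
$$\langle|v|^2\rangle\ge\delta^2/2\quad\text{on }\mathcal E_T .$$

For $j=1,\dots,d$, let $\varpi_j$ be the prior proportional to $1+v_j/(2D)\in[1/2,3/2]$, where $v=\psi-\psi^*$. Let $\hat v^{(j)}$ be the error of the QBE for $\varpi_j$. Then $\hat v^{(0)}=\langle v\rangle$, and
$$\Big(1+\frac{\langle v_j\rangle}{2D}\Big)\hat v^{(j)}_j=\langle v_j\rangle+\frac{\langle v_j^2\rangle}{2D}.$$
Thus $\langle v_j^2\rangle\le3D|\hat v^{(j)}|+2D|\hat v^{(0)}|$. Summing over $j$ gives $\sum_{j=0}^d|\hat v^{(j)}|\ge c\delta^2$ on $\mathcal E_T$, so
$$\sum_{j=0}^dE\big|T^{1/2}\hat v^{(j)}\big|^p\ge cT^{p/2-4\varepsilon p}P[\mathcal E_T].$$
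The left-hand side is bounded by hypothesis. By (A.11), $P[\tau>T]=O(T^{-p/2+4\varepsilon p})$. Since $\varepsilon$ is arbitrary, (c) follows. ∎

*Proof of (d).* Choose, measurably, a QMLE farthest from $\psi^*$ among all maximizers. The maximization separates over blocks, so this choice is farthest in each block.

Let $J_T^b$ be block $b$ of the block diagonal matrix $J_T$. Let $\mathcal E_T^b$ be the event that $\lambda_{\min}(J_T^b)\le T^{3\varepsilon}$ and that
$$|z^b(t)|\le T^\varepsilon,\qquad\min_l\pi_l^b(t)\ge T^{-\varepsilon}$$
at every jump time $t\le T$ of $N^b$. We have $\pi^b_l\ge ce^{-2|\psi^*||z^b|}$. By (A.10), $P[\bar z_T>\eta\log T]=O(T^{-L})$ for all $\eta,L>0$. Hence (A.11) gives
$$P[\tau>T]\le\sum_bP[\mathcal E_T^b]+O(T^{-L}).\tag{A.12}$$

The intensities are $\mathcal F_0$-measurable, so the $N^{i,k}$ are independent Poisson processes given $W$. Fix $b$. Given $W$ and $N^b$, the labels of the jumps of $N^b$ are therefore independent, with laws $\pi^b(t)$. We work under this conditional law, on the event $\mathcal E_T^b$, which is determined by $W$ and $N^b$.

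Write $J$, $S$ and $\hat v$ for block $b$ of $J_T$, $S_T$ and $\hat\psi_T^M-\psi^*$. Let $\mu\le T^{3\varepsilon}$ be the smallest eigenvalue of $J$, with unit eigenvector $\mathbf e$. We claim that $|\hat v|>T^{-3\varepsilon}$ with conditional probability at least $T^{-\varepsilon}/16$.

If $\mu=0$, then $\mathbf e_l\cdot z^b(t)=0$ for every label and every jump time. So $\mathbb H_T$ is constant in direction $\mathbf e$. Any maximizer within distance $\delta_0$ of the true value can then be moved to distance $\delta_0$, and the claim follows from our choice of QMLE.

Let $\mu>0$. The variable $\mathbf e\cdot S$ has variance $\mu$ and is a sum of independent centered terms $\chi$. Each satisfies $\chi^2\le T^\varepsilon E\chi^2$, because every label has probability at least $T^{-\varepsilon}$. Hence $E(\mathbf e\cdot S)^4\le4T^\varepsilon\mu^2$, and the Paley–Zygmund inequality gives $P[|\mathbf e\cdot S|\ge\sqrt\mu/2]\ge T^{-\varepsilon}/8$. Also $E|J^{-1/2}S|^2\le d$. Thus, with probability at least $T^{-\varepsilon}/8-dT^{-2\varepsilon}\ge T^{-\varepsilon}/16$,
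$$|\mathbf e\cdot J^{-1/2}S|\ge1/2\quad\text{and}\quad|J^{-1/2}S|\le T^\varepsilon.\tag{A.13}$$

Suppose that (A.13) holds and that $|\hat v|\le T^{-3\varepsilon}$. Then the maximizer in block $b$ is interior, so the gradient vanishes there. Taylor's formula and (A.3) give
$$J^{-1/2}S=(I+\mathsf B)J^{1/2}\hat v,\qquad\|\mathsf B\|\le4T^{-2\varepsilon}.$$
It follows that $|J^{1/2}\hat v|\le2T^\varepsilon$, and then
$$|\mathbf e\cdot J^{-1/2}S|\le\sqrt\mu\,T^{-3\varepsilon}+8T^{-\varepsilon}<1/2 .$$
This contradicts (A.13) and proves the claim.

Consequently $E|\hat u_T^M|^p\ge T^{p/2-3\varepsilon p-\varepsilon}P[\mathcal E_T^b]/16$ for every $b$. By (A.12), $P[\tau>T]=O(T^{-p/2+3\varepsilon p+\varepsilon})$. Since $\varepsilon$ is arbitrary, (d) follows. ∎

## Appendix B. Proofs for Section 4

### B.1 Reduction to occupation times

**Lemma B.1.** *Let $\xi$ be a measurable stationary vector process, and $\phi$ a Borel map into the nonnegative $d\times d$ matrices. Suppose that no $v\ne0$ satisfies $\phi(\xi(0))[v^{\otimes2}]=0$ a.s. Then there are $c>0$ and bounded Borel sets $A_1,\dots,A_n$, with $P[\xi(0)\in A_j]>0$, such that*
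$$\lambda_{\min}\Big(\int_0^Tw(t)\phi(\xi(t))dt\Big)\ge c\min_j\int_0^Tw(t)1_{A_j}(\xi(t))dt$$
*for every $T$ and every weight $w\ge0$ for which the integrals are finite.*

*Proof.* The matrices in the support of the law of $\phi(\xi(0))$ have trivial common kernel. So finitely many of them, $\phi_1,\dots,\phi_n$, satisfy $\sum_j\phi_j\ge2ncI_d$ for some $c>0$. Let $A_j$ be a bounded subset of $\{\|\phi-\phi_j\|<c\}$ of positive probability.

Put $m_j=\int_0^Tw1_{A_j}(\xi)dt$. We may assume that all $m_j$ are positive. The averages $\bar\phi_j=m_j^{-1}\int_0^Tw1_{A_j}(\xi)\phi(\xi)dt$ are nonnegative and satisfy $\sum_j\bar\phi_j\ge ncI_d$. Finally, $\int_0^Tw\phi(\xi)dt\ge n^{-1}\sum_jm_j\bar\phi_j\ge c(\min_jm_j)I_d$. ∎

The matrices $g(0)$ and $\gamma(0)$ have the same kernel. Hence $E[\gamma(0)]>0$ gives the hypothesis of the lemma whenever $g=\phi(\xi)$ or $g=\lambda_0\phi(\xi)$. We write $O_T(A)=\int_0^T1_A(\xi(t))dt$.

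### B.2 Proof of Proposition 4.1

(i) Take $\xi=W$. Let $A$ have probability $P_A>0$, and put $\beta=\min\{p,1\}/2$. Then
$$\operatorname{Var}O_h(A)\le2h\int_0^h\alpha(t)dt\le Ch^{2-\beta},$$
so $P[O_h(A)<P_Ah/2]\le Ch^{-\beta}$.

Fix an integer $n$ with $n\beta>p/2$, and put $h=T/(2n)$. If $O_T(A)<P_Ah/2$, then the occupation time is below $P_Ah/2$ in each of the windows $[2jh,(2j+1)h]$, $0\le j<n$. These windows are separated by gaps of length $h$. Therefore
$$P[O_T(A)<P_AT/(4n)]\le(Ch^{-\beta})^n+n\alpha(h)=o(T^{-p/2}).\tag{B.1}$$
By Lemma B.1, there is a fixed $m\ge1$ with $P[\lambda_{\min}(G_T)<T/m]=o(T^{-p/2})$. Since $|\hat u_T^{\mathsf A}|\le D\sqrt T$, integrating (3.1) gives
$$\lim_{r\to\infty}\limsup_{T\to\infty}E\big[|\hat u_T^{\mathsf A}|^p1_{\{|\hat u_T^{\mathsf A}|\ge r\}}\big]=0 .$$
Mixing implies ergodicity, so $\Gamma=E[\gamma(0)]>0$. Theorem 3.1(a) now gives [C$_p$].

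(ii) Put $a=p/2$. Take a Poisson process of points $(s,\ell)\in\mathbb R\times(0,\infty)$ with intensity $ds\,\nu(d\ell)$, where $\nu((x,\infty))=(1+x)^{-a-1}$. Let $\lambda_0(t)=0$ if $t$ belongs to one of the intervals $(s,s+\ell]$, and $\lambda_0(t)=1$ otherwise. Let $\mathbb X=\mathbb Y^i=1$. Include $\lambda_0$ in $\mathcal F_0$, and generate the $N^{i,k}$ as conditionally independent Poisson processes. Since $P[\lambda_0(0)=1]=e^{-1/a}>0$, Conditions [M1] and [M3] hold.

The number of intervals covering $[t,t+h]$ is Poisson with mean $\mu_h=a^{-1}(1+h)^{-a}$. If these intervals are deleted, the paths before $t$ and after $t+h$ depend on disjoint parts of the Poisson process and are independent. The deletion changes nothing with probability at least $1-\mu_h$. Hence $\alpha(h)\le3\mu_h=O(h^{-p/2})$.

With probability $1-e^{-\mu_T}\sim a^{-1}T^{-p/2}$, one interval covers $[0,T]$. No event is then observed, so the estimator takes a deterministic value $\psi_T^\circ$ that does not depend on $\psi^*$. On the complement, we use Theorem 3.1(a) with the function $\min\{|u|^p,K\}$ and let $K\to\infty$. This gives
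$$\limsup_TE|\hat u_T^{\mathsf A}|^p\ge E|\Gamma^{-1/2}\zeta|^p+a^{-1}\limsup_T|\psi_T^\circ-\psi^*|^p .$$
The last term vanishes for at most one $\psi^*$. For a QBE, $\psi_T^\circ$ is the prior mean, which can be chosen different from any given $\psi^*$. So [C$_p$] fails. ∎

### B.3 Proof of Proposition 4.2

After a linear change of variables, which may reduce the dimension, we can assume $\operatorname{Cov}\xi(0)=I$. Let $A$ be a bounded set of positive probability. We show that
$$P[O_T(A)<\sqrt T/4]=O(T^{-L})\quad\text{for every }L.\tag{B.2}$$

We use Theorem 1(i) of Chen, Dafnis & Paouris (2015) in the following form. If centered, jointly Gaussian vectors $\eta_j$ have joint covariance at most $K_1\operatorname{diag}(\operatorname{Cov}\eta_j)$, with $K_1\ge1$, then
$$E\prod_jf_j(\eta_j)\le\prod_j\big(Ef_j(\eta_j)^{K_1}\big)^{1/K_1}$$
for all nonnegative measurable $f_j$.

Fix $L\ge1$. Let $\mathsf f$ be the spectral density of $\xi$, and put
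$$\mathsf f_2(\omega)=\mathsf f(\omega)1_{\{|\omega|\le K,\ \|\mathsf f(\omega)\|\le K\}}.$$
In law, $\xi=\xi_1+\xi_2$, where $\xi_1$ and $\xi_2$ are independent stationary Gaussian processes with spectral densities $\mathsf f-\mathsf f_2$ and $\mathsf f_2$. Choose $K$ so large that $\operatorname{Cov}\xi_1(0)\le I/(8L)$. Then $I/2\le\operatorname{Cov}\xi_2(0)\le I$. Since $A$ is bounded and has positive Lebesgue measure,
$$\varphi(x):=P[x+\xi_2(0)\in A]\ge ce^{-2|x|^2}.$$

The sequence $(\xi_2(j))_j$ has a bounded spectral density, because $\mathsf f_2$ is bounded with bounded support. So $\xi_2(0),\dots,\xi_2(n-1)$ satisfy the covariance condition above, with $K_1$ independent of $n$. Condition on $\xi_1$, and apply the inequality to the functions $f_j(x)=1_{\{x+\xi_1(j)\notin A\}}$. We obtain
$$\delta_n:=P[\xi(j)\notin A\text{ for all }0\le j<n]\le E\exp\Big(-K_1^{-1}\sum_{j<n}\varphi(\xi_1(j))\Big).$$
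By the bound $e^{-y}\le Cy^{-L}$ and Jensen's inequality,
$$\delta_n\le Cn^{-L}E[\varphi(\xi_1(0))^{-L}]\le Cn^{-L}E\big[e^{2L|\xi_1(0)|^2}\big]\le Cn^{-L}.$$

Now $O_n(A)=\int_0^1\sum_{j<n}1_A(\xi(s+j))\,ds$. If $O_n(A)<1/2$, the sum vanishes on a set of $s$ of measure at least $1/2$. By stationarity and Markov's inequality, $P[O_n(A)<1/2]\le2\delta_n$. A union bound over $\lfloor\sqrt T\rfloor$ disjoint windows of length $\lfloor\sqrt T\rfloor$ proves (B.2), since $L$ is arbitrary.

Lemma B.1 and (B.2) give $P[\tau>T]=O(T^{-L})$ for every $L$. The covariance function of $\xi$ tends to zero by the Riemann–Lebesgue lemma, so the Gaussian process $\xi$ is ergodic and $\Gamma=E[\gamma(0)]$. Theorem 3.1(b) completes the proof. ∎

### B.4 Proof of Proposition 4.3

Let $\xi$ be the covariate process in the mixing case, and the driving Gaussian process otherwise. Then $g=\lambda_0\phi(\xi)$ for a Borel map $\phi$. Estimate (B.2) holds in both cases; in the mixing case it follows from (B.1).

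Let $U_T=\int_0^T1_{\{\lambda_0(t)<T^{-1/4}\}}dt$. For every $L$,
$$P[U_T\ge1]\le TP[\lambda_0(0)<T^{-1/4}]=O(T^{-L}).$$
Moreover,
$$\int_0^T\lambda_0(t)1_A(\xi(t))dt\ge T^{-1/4}\big(O_T(A)-U_T\big).$$
Apply Lemma B.1 with $w=\lambda_0$. For large $T$, it gives $\lambda_{\min}(G_T)\ge cT^{1/4}$ outside an event of probability $O(T^{-L})$. Hence $\tau\in L^{\infty-}$. Lemma A.3 gives [S2], and Theorem 3.1(b) gives [C$_p$] for every $p$. ∎
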